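\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\euttGn}{\ensuremath{\mathtt{euttG}}}
\newcommand{\euttG}[4]{\mathtt{euttG}~#1~#2~#3~#4}
\newcommand{\rs}{r_\beta}
\newcommand{\rw}{r_\tau}
\newcommand{\gs}{g_\beta}
\newcommand{\gw}{g_\tau}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eutt}{{\approx}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathtt{id}}
\newcommand{\cat}{\mathbin{+\mkern-8mu+}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\title{Soundness of an Equational Theory for\\ Weak Bisimulation of Streams via Descent}
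\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zakowski, He, Hur and Zdancewic gave ten rules for building weak bisimulations
between streams incrementally. The rules concern a four-parameter relation,
\euttGn, defined by nested greatest fixed points. They were proved in Coq by
means of a general theory, generalized parameterized coinduction.

This paper gives a short, self-contained proof of all ten rules, for the same
relation and for arbitrary parameters. We show that \euttGn{} is a
\emph{least} fixed point with an explicit formula. One minimal-counterexample
argument both removes the nested greatest fixed points and proves the
accumulation rule; each remaining rule then takes a few lines. The proof uses
classical logic, is not mechanized, and is specific to streams.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two streams are weakly bisimilar when they differ only by finite runs of
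internal steps. A convenient way to prove this is to explore both streams,
record the pairs met along the way, and stop when a recorded pair comes back.
Such a circular argument is valid only if it passes a guard, and the kind of
guard matters. A visible event $\beta$ tolerates rewriting by weak
bisimilarity, whereas an internal step $\tau$ does not~\cite{SM92,Pous07}.

Zakowski et al.~\cite{ZHHZ20} turned this discipline into an equational theory.
Their relation $\euttG{\rs}{\rw}{\gs}{\gw}$ keeps track of the knowledge
already released by each kind of guard ($\rs$, $\rw$) and of the knowledge
still waiting for one ($\gs$, $\gw$). Their main result is that it satisfies
the ten rules of Figure~\ref{fig:rules}.

Their proof has several layers. Parameterized coinduction~\cite{paco} is first
extended to a calculus, \texttt{gpaco}, over an arbitrary complete lattice.
Compatibility lemmas then admit rewriting and concatenation into that calculus.
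Finally, \euttGn{} is obtained by nesting one instance of \texttt{gpaco} in the
functor of another, and the rules are verified in Coq. The usual shortcut for
such results is the companion~\cite{Pous16}, but no relation satisfying the
rules can be closed under it~\cite[Section~5.4]{ZHHZ20}.

We prove the same theorem without these layers, in two steps.
\begin{itemize}
\item We compute \euttGn{} over streams. It is the least relation that contains
  four explicit generators and satisfies three closure conditions
  (Theorem~\ref{thm:formula}). The tool is a descent lemma
  (Lemma~\ref{lem:descent}): passing a guard makes a counterexample smaller.
\item We read the ten rules off this description (Section~\ref{sec:rules}).
  The accumulation rule is the descent lemma again.
\end{itemize}

Section~\ref{sec:background} recalls the definitions and states the theorem.
Section~\ref{sec:closed} proves the descent lemma, and Section~\ref{sec:euttG}
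applies it. Section~\ref{sec:related} compares the argument with earlier work.
The only outside result we use is Tarski's fixed point theorem. We reason
classically, on paper, about the streams for which the theorem is stated
in~\cite{ZHHZ20}. We make no claim about its analogue for interaction trees, or
about \texttt{gpaco} over other lattices.

\section{Background: \texttt{euttG} and a Motivating Example}
\label{sec:background}

\subsection{Notations}

A \emph{stream} is an infinite word over the letters $\tau$ and $\beta(n)$,
$n\in\mathbb N$, or a finite word over these letters followed by the terminator
$\epsilon$. The concatenation $h\cat s$ replaces the terminator of $h$ by $s$;
it equals $h$ when $h$ is infinite. All relations are binary relations on
streams. For a monotone $f$, the greatest fixed point $\nu y.\,f(y)$ contains
every $X$ such that $X\subseteq f(X)$.

We apply operators on relations by juxtaposition, which binds tighter than
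$\cup$. Three operators add prefixes:
\begin{align*}
\tau X &\defeq \{(\tau s,\tau t) \mid (s,t)\in X\},\\
\beta X &\defeq \{(\beta(n)s,\beta(n)t) \mid (s,t)\in X,\ n\in\mathbb N\},\\
\cT X &\defeq \{(\tau^i s,\tau^j t) \mid (s,t)\in X,\ i,j\ge 0\}.
\end{align*}
For a monotone operator $c$, let
\[
F_c(X) \defeq \cT\bigl(\{(\epsilon,\epsilon)\}\cup\tau X\cup\beta\,c(X)\bigr).
\]
This is the functor $\mathtt{euttF}~c$ of~\cite{ZHHZ20}: its two inductive
clauses, which add a $\tau$ on one side, are collected in $\cT$. \emph{Weak
bisimilarity} is $\eutt\defeq\nu y.\,F_{\id}(y)$. The relation $\gtrsim$ is
defined in the same way, but with $j=0$ in $\cT$. The three up-to closures are
\begin{align*}
\cU X &\defeq \{(s,t)\mid s\approx s',\ t\approx t' \text{ for some } (s',t')\in X\},\\
\cD X &\defeq \{(s,t)\mid s\gtrsim s',\ t\gtrsim t' \text{ for some } (s',t')\in X\},\\
\cC X &\defeq \{(h_1\cat s,\ h_2\cat t)\mid h_1\approx h_2,\ (s,t)\in X\}.
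\end{align*}
We write $\cD^*X=\bigcup_{i\ge0}\cD^iX$ and $\beta^+X=\bigcup_{i\ge1}\beta^iX$.
The operators $\tau$, $\beta$, $\beta^+$, $\cT$, $\cU$, $\cD$ and $\cD^*$ act
pair by pair, so they preserve arbitrary unions.

\subsection{The Equational Theory}

The next definition spells out Definitions~3.8, 5.1 and~5.2 of~\cite{ZHHZ20}.
Here $\hat G_c$ is \texttt{gpaco} for the functor $F_c$ and the base closure
$\cD$. It is monotone in both arguments, so $\cV_h$ is monotone too.

\begin{definition}[Parameterized weak bisimulation]
\label{def:euttG}
\begin{align*}
\hat G_c~r~g &\defeq \cD^*\bigl(r\cup\nu y.\,F_c(\cD^*(r\cup g\cup y))\bigr),\\
\cV_h(X) &\defeq \hat G_{\id}~\bigl(\cU(X\cup h)\bigr)~\bigl(\cU(X\cup h)\bigr),\\
\euttG{\rs}{\rw}{\gs}{\gw} &\defeq \hat G_{\cV_{\gs}}~(\cU\rs\cup\rw)~\gw.
\end{align*}
\end{definition}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
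\textbf{Soundness}
 & \textsc{Init} & $\euttG{\emptyset}{\emptyset}{\emptyset}{\emptyset}\subseteq\eutt$\\
 & \textsc{Final} & $\eutt\subseteq E$\\[3pt]
\textbf{Knowledge manipulation}
 & \textsc{Base} & $\rs\cup\rw\subseteq E$\\
 & \textsc{Acc} & $x\subseteq E\iff x\subseteq\euttG{\rs}{\rw}{(\gs\cup x)}{(\gw\cup x)}$\\[3pt]
\textbf{Stream processing}
 & \textsc{Ret} & $(\epsilon,\epsilon)\in E$\\
 & $\tau$-\textsc{Step} & $\tau(\euttG{\rs}{\gw}{\gs}{\gw})\subseteq E$\\
 & $\beta$-\textsc{Step} & $\beta(\euttG{\gs}{\gs}{\gs}{\gs})\subseteq E$\\[3pt]
\textbf{Up-to reasoning}
 & \textsc{TransD} & $\cD E\subseteq E$\\
 & \textsc{TransU} & $\cU(\euttG{\rs}{\rs}{\gs}{\rs})\subseteq E$\\
 & \textsc{ConcatC} & $\cC E\subseteq E$
\end{tabular}
\caption{The rules of~\cite[Figure~7]{ZHHZ20} written as inclusions, with
$E=\euttG{\rs}{\rw}{\gs}{\gw}$.}
\label{fig:rules}
\end{figure}

\begin{theorem}[Zakowski, He, Hur and Zdancewic]
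\label{thm:main}
The ten rules of Figure~\ref{fig:rules} hold for all relations
$\rs,\rw,\gs,\gw,x$ on streams.
\end{theorem}

In a proof that starts with \textsc{Init}, the parameters always satisfy
$\rs\subseteq\rw\subseteq\gw\subseteq\gs$. We do not assume this.

\subsection{Example: Three Loops}

Suppose that we want $s\approx t$ and have recorded the pair $(s,t)$ with
\textsc{Acc}. Here are three ways of coming back to it.
\begin{enumerate}
\item We know $s\approx\beta(0)s$ and $t\approx\beta(0)t$. The rules
  \textsc{TransU}, $\beta$-\textsc{Step} and \textsc{Base} close the loop. This
  is sound because a first visible difference between $s$ and $t$ would have to
  occur one event later than itself.
\item We know $s\gtrsim\tau s$ and $t\gtrsim\tau t$. The rules \textsc{TransD},
  $\tau$-\textsc{Step} and \textsc{Base} close the loop. This is sound because
  a finite run of leading $\tau$s would have to be longer than itself.
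\item We know $s\approx\tau s$ and $t\approx\tau t$. This holds for all
  streams, so the loop must not close.
\end{enumerate}
The two sound loops use two different quantities: the position of the first
visible difference, and the number of leading $\tau$s. Our proof orders them
lexicographically.

\section{Closed Relations and Descent}
\label{sec:closed}

\subsection{Traces and Delays}

The \emph{trace} $\tr s$ is the finite or infinite word obtained by erasing
every $\tau$ from $s$; the terminator, if any, is kept as a letter. The
\emph{delay} $d(s)\in\mathbb N\cup\{\infty\}$ is the number of leading $\tau$s
of $s$. The trace is empty exactly when $d(s)=\infty$, that is, when
$s=\tau^\omega$. The next two lemmas are standard; we prove them to stay
self-contained.

\begin{lemma}[\textsc{Traces}]
\label{lem:traces}
$s\approx t$ if and only if $\tr s=\tr t$.
\end{lemma}

\begin{proof}
Let $R$ be equality of traces and let $(s,t)\in R$. If the common trace is
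empty, then $(s,t)\in\tau R$. Otherwise, removing the leading $\tau$s leaves
$(\epsilon,\epsilon)$ or a pair in $\beta R$. So $R\subseteq F_{\id}(R)$, and
$R\subseteq\eutt$.

Conversely, let $s\approx t$ with $\min(d(s),d(t))$ finite. Then
$(s,t)\in\cT(\{(\epsilon,\epsilon)\}\cup\beta(\eutt))$, by induction on this
minimum: the only other case of $\eutt=F_{\id}(\eutt)$ is $s=\tau^{i+1}s'$,
$t=\tau^{j+1}t'$ with $s'\approx t'$, and there the induction hypothesis
applies. So the traces of any pair in $\eutt$ are both empty, or both
$\epsilon$, or of the form $\beta(n)\tr s'$ and $\beta(n)\tr t'$ with
$s'\approx t'$. By induction on $m$, they have the same prefixes of length at
most $m$, for every $m$.
\end{proof}

\begin{lemma}[\textsc{Delays}]
\label{lem:delays}
The relation $\gtrsim$ is reflexive. If $s\gtrsim t$, then $s\approx t$,
$\tau s\gtrsim t$, $\tau s\gtrsim\tau t$, $\beta(n)s\gtrsim\beta(n)t$ and
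$d(s)\ge d(t)$.
\end{lemma}

\begin{proof}
Let $F'$ be the functor that defines $\gtrsim$. Equality is a postfixed point
of $F'$, so $\gtrsim$ is reflexive. The equation ${\gtrsim}=F'({\gtrsim})$
gives the three prefixing properties, and it gives
${\gtrsim}\subseteq F_{\id}({\gtrsim})$, hence ${\gtrsim}\subseteq\eutt$. It
also shows that $s\gtrsim\tau t'$ forces $s=\tau^{i+1}s'$ with $s'\gtrsim t'$.
By induction on $m$, it follows that $s\gtrsim t$ and $d(t)\ge m$ imply
$d(s)\ge m$.
\end{proof}

By Lemma~\ref{lem:traces}, $\cU X$ is the set of pairs that have the same two
traces as some pair of $X$. Likewise, $\cU\beta^+X$ is the set of pairs with
traces $(w\tr s,\ w\tr t)$, where $(s,t)\in X$ and $w$ is a nonempty finite word
of visible events. The two lemmas therefore give
\begin{gather}
X\cup\tau X\subseteq\cT X\subseteq\cD X\subseteq\cD^*X\subseteq\cU X=\cU\cU X=\cU\tau X,
\label{eq:chain}\\
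\beta\cU X\subseteq\cT\beta\cU X=\cU\beta\cU X=\cU\beta X,
\label{eq:beta}\\
\tau\cD^*X\subseteq\cD^*\tau X,\qquad\beta\cD^*X\subseteq\cD^*\beta X.
\label{eq:prefix}
\end{gather}
Here $\cT X\subseteq\cD X$ holds because $\tau^is\gtrsim s$. Each of the last
three terms of~\eqref{eq:beta} is the set of pairs with traces
$(\beta(n)\tr s,\ \beta(n)\tr t)$ for some $n$ and some $(s,t)\in X$.

\subsection{Closed Relations}

We now collect the reasoning steps that are allowed whatever the state of the
guards.

\begin{definition}[Closed relation]
A relation $A$ is \emph{closed} if
\[
\eutt\subseteq A,\qquad\cD A\subseteq A,\qquad\cU\beta A\subseteq A.
\]
We write $\cl X$ for the least closed relation that contains $X$.
\end{definition}

By~\eqref{eq:chain}, a closed relation is stable under $\tau$, $\cT$, $\cD^*$
and $\beta$, and hence under $\cU\beta^+$. By Lemma~\ref{lem:traces}, $\eutt$
is stable under $\cU$ and $\beta$, so it is closed.

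\begin{lemma}[\textsc{Normal Form}]
\label{lem:nf}
For every relation $X$,
\[
\cl X=\eutt\cup\cD^*X\cup\cU\beta^+X.
\]
Consequently, $\varphi\cl X\subseteq\cl{\varphi X}$ for each
$\varphi\in\{\tau,\beta,\cU\}$.
\end{lemma}

\begin{proof}
The right-hand side contains $X$ and lies in every closed relation that
contains $X$. It is also closed. Indeed, each of its terms is stable under
$\cD$, and $\cU\beta$ maps the first term into itself and the other two into
the third.

For the consequence, apply $\varphi$ term by term. It maps $\eutt$ into
$\eutt$. It maps $\cD^*X$ into $\cD^*\varphi X$, by~\eqref{eq:prefix} for
$\tau$ and $\beta$ and by~\eqref{eq:chain} for $\cU$. It maps $\cU\beta^+X$
into $\cU\beta^+\varphi X$: the operators $\tau$ and $\cU$ change no traces,
and $\beta\cU\beta^+X\subseteq\cU\beta\beta^+X=\cU\beta^+\beta X$
by~\eqref{eq:beta}.
\end{proof}

\subsection{The Descent Lemma}

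The following lemma is the heart of the proof. It says that a hypothesis $x$
can be discharged if it is used only in the guarded forms $\tau x$ and
$\cU\beta x$.

\begin{lemma}[\textsc{Descent}]
\label{lem:descent}
If $A$ is closed and $x\subseteq\cl{A\cup\tau x\cup\cU\beta x}$, then
$x\subseteq A$.
\end{lemma}

\begin{proof}
Expand the hypothesis with Lemma~\ref{lem:nf}. The terms $\eutt$, $\cD^*A$ and
$\cU\beta^+A$ lie in $A$. Comparing traces, the terms $\cD^*\cU\beta x$,
$\cU\beta^+\tau x$ and $\cU\beta^+\cU\beta x$ lie in $\cU\beta^+x$. Hence
\[
x\subseteq A\cup\cD^*\tau x\cup\cU\beta^+x.
\]
A pair $(s,t)\notin A$ has distinct traces, since $\eutt\subseteq A$. Their
longest common prefix thus has a finite length $\ell(s,t)$, and at least one of
them is nonempty. So the \emph{rank}
\[
\bigl(\ell(s,t),\ \min(d(s),d(t))\bigr)
\]
lies in $\mathbb N^2$. Suppose that $x\setminus A$ is nonempty, and choose
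$(s,t)$ in it with lexicographically least rank. There is a single pair
$(s',t')\in x$ such that
\[
(s,t)\in\cD^*\tau\{(s',t')\}\qquad\text{or}\qquad(s,t)\in\cU\beta^+\{(s',t')\}.
\]
Since $A$ is stable under $\cD^*\tau$ and $\cU\beta^+$, we have
$(s',t')\notin A$. In the first case, the two pairs have the same traces, while
$d(s)\ge d(s')+1$ and $d(t)\ge d(t')+1$ by Lemma~\ref{lem:delays}. In the
second case, $\ell(s,t)>\ell(s',t')$. Either way $(s',t')$ has smaller rank, a
contradiction.
\end{proof}

\section{The Equational Theory via Descent}
\label{sec:euttG}

\subsection{A Formula for \texttt{euttG}}

Definition~\ref{def:euttG} uses $\hat G$ twice. One lemma handles both
occurrences.

\begin{lemma}[\textsc{Solve}]
\label{lem:solve}
Let $c$ be monotone, let $r,g,h$ be relations, and put
$A=\cl{r\cup\tau g\cup\cU\beta h}$.
\begin{enumerate}
\item[(a)] If $c(X)\subseteq\cl{\cU(X\cup h)}$ for all $X$, then
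  $\hat G_c~r~g\subseteq A$.
\item[(b)] If $\cU(X\cup h)\subseteq c(X)$ for all $X$, then
  $A\subseteq\hat G_c~r~g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the greatest fixed point in the definition of $G=\hat G_c~r~g$, and
let $Y=r\cup g\cup N$. Then
\[
G=\cD^*(r\cup N),\qquad
N=\cT\bigl(\{(\epsilon,\epsilon)\}\cup\tau\cD^*Y\cup\beta\,c(\cD^*Y)\bigr).
\]

(a) Put $B=\cl{A\cup\tau N\cup\cU\beta N}$. The closed relation $A$ contains
$\tau r$, $\tau g$, $\cU\beta r$, $\cU\beta\tau g=\cU\beta g$ and $\cU\beta h$.
So $B$ contains $\tau Y$ and $\cU\beta(Y\cup h)$. By
\eqref{eq:chain}--\eqref{eq:prefix} and Lemma~\ref{lem:nf},
\[
\tau\cD^*Y\subseteq\cD^*\tau Y\subseteq B,\qquad
\beta\,c(\cD^*Y)\subseteq\beta\cl{\cU(Y\cup h)}\subseteq\cl{\cU\beta(Y\cup h)}\subseteq B.
\]
As $B$ contains $(\epsilon,\epsilon)$ and is stable under $\cT$, we get
$N\subseteq B$. Lemma~\ref{lem:descent} gives $N\subseteq A$, and so
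$G\subseteq A$.

(b) We check that $G$ is closed and contains $r$, $\tau g$ and $\cU\beta h$. It
is stable under $\cD$, and it contains $r$ and $\tau g\subseteq N$. Since
$G\subseteq\cD^*Y$, \eqref{eq:beta} gives
\[
\cU\beta G\cup\cU\beta h=\cT\beta\cU(G\cup h)\subseteq\cT\beta\,c(\cD^*Y)\subseteq N\subseteq G.
\]
Finally, $X\subseteq c(X)$ for all $X$, so
$\eutt=F_{\id}(\eutt)\subseteq F_c(\cD^*(r\cup g\cup\eutt))$. Hence
$\eutt\subseteq N\subseteq G$.
\end{proof}

\begin{theorem}[Formula for \euttGn]
\label{thm:formula}
For all relations $\rs,\rw,\gs,\gw$ on streams,
\[
\euttG{\rs}{\rw}{\gs}{\gw}=\cl{\,\cU\rs\cup\rw\cup\cU\beta\gs\cup\tau\gw\,}.
\]
\end{theorem}

\begin{proof}
Given $X$, put $Z=\cU(X\cup\gs)$, so that $\cV_{\gs}(X)=\hat G_{\id}~Z~Z$. This
relation contains $Z$ by definition. It is contained in
$\cl{Z\cup\tau Z}=\cl Z$ by Lemma~\ref{lem:solve}(a) with $c=\id$ and
$h=\emptyset$. So both parts of Lemma~\ref{lem:solve} apply to $c=\cV_{\gs}$
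and $h=\gs$. Take $r=\cU\rs\cup\rw$ and $g=\gw$.
\end{proof}

Each parameter contributes one generator. Guarded knowledge stands behind its
guard, and $\beta$-knowledge may be rewritten with $\cU$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:rules}

By Theorem~\ref{thm:formula}, the relation $E$ of Figure~\ref{fig:rules} is
$\cl{\cU\rs\cup\rw\cup\cU\beta\gs\cup\tau\gw}$. We expand every other
occurrence of \euttGn{} in the same way, and we move $\tau$, $\beta$ and $\cU$
inside $\cl{-}$ by Lemma~\ref{lem:nf}.

\paragraph{Soundness.}
\textsc{Init} holds because $\cl\emptyset=\eutt$. \textsc{Final} holds because
$E$ is closed.

\paragraph{Knowledge manipulation.}
\textsc{Base} holds because $\rs\cup\rw\subseteq\cU\rs\cup\rw$. For
\textsc{Acc}, we have
\[
\euttG{\rs}{\rw}{(\gs\cup x)}{(\gw\cup x)}=\cl{E\cup\tau x\cup\cU\beta x}.
\]
This relation contains $E$, which gives one direction. The other is
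Lemma~\ref{lem:descent}.

\paragraph{Stream processing.}
\textsc{Ret} is an instance of \textsc{Final}. The rules $\tau$-\textsc{Step}
and $\beta$-\textsc{Step} are the inclusions
\begin{align*}
\tau(\euttG{\rs}{\gw}{\gs}{\gw})&\subseteq\tau\cl{E\cup\gw}\subseteq\cl{\tau E\cup\tau\gw}\subseteq E,\\
\beta(\euttG{\gs}{\gs}{\gs}{\gs})&=\beta\cl{\cU\gs}\subseteq\cl{\beta\cU\gs}\subseteq\cl{\cU\beta\gs}\subseteq E.
\end{align*}

\paragraph{Up-to reasoning.}
\textsc{TransD} holds because $E$ is closed. For \textsc{TransU},
\eqref{eq:chain} gives
\[
\cU(\euttG{\rs}{\rs}{\gs}{\rs})=\cU\cl{\cU\rs\cup\cU\beta\gs}\subseteq\cl{\cU\rs\cup\cU\beta\gs}\subseteq E.
\]
For \textsc{ConcatC}, let $h_1\approx h_2$ and $(s,t)\in E$, and put
$p=(h_1\cat s,\ h_2\cat t)$. If the common trace of $h_1$ and $h_2$ does not
end in $\epsilon$, then both streams are infinite and $p=(h_1,h_2)\in\eutt$.
Otherwise that trace is $w\epsilon$ for a finite word $w$ of visible events.
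Then $p\in\cT E$ if $w$ is empty, and $p\in\cU\beta^+E$ if it is not. In every
case $p\in E$, because $E$ is closed. \qed

\section{Discussion and Related Work}
\label{sec:related}

\paragraph{The original proof.}
The relation \euttGn, its rules and Theorem~\ref{thm:main} are due to Zakowski
et al.~\cite{ZHHZ20}, and we know of no earlier proof other than theirs. They
develop a calculus for reasoning about the fixed points in
Definition~\ref{def:euttG}, whereas we solve those fixed points. We therefore
need neither the rules of \texttt{paco} and \texttt{gpaco}, nor weak
compatibility, nor the compatibility lemmas for $\cD$ and $\cC$, nor even
transitivity of $\gtrsim$. Coinduction appears only in four direct checks that
a relation is a postfixed point: equality of traces, equality, $\gtrsim$ and
$\approx$.

Their approach is machine-checked and has a wider reach, since it also serves
for interaction trees~\cite{itrees}. Ours uses excluded middle, for instance to
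choose a least counterexample and to decide whether a stream is finite. It also
uses that $\beta$ preserves unions, which fails when an event has several
continuations.

\paragraph{Traces, weights and unique solutions.}
That weak bisimilarity reduces to trace equivalence for determinate systems
goes back to Engelfriet~\cite{Eng85}. Xia et al.~\cite{itrees} prove the
analogue of Lemma~\ref{lem:traces} for interaction trees.
Lemma~\ref{lem:descent} follows the pattern of the shortest-word proof of
Arden's rule~\cite{Arden61}. For $A=\eutt$ it is a relative of the
unique-solution theorems for guarded equations~\cite{Milner89} and for
contractions~\cite{San17}. Closest in method is the work of
Sangiorgi~\cite{San22,San24}, who justifies up-to techniques for trace-like
preorders by induction on the weight of an observation, and who considers two
kinds of weight in the weak case. What we add is the use of one lexicographic
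rank relative to an arbitrary closed relation $A$, which is what accumulation
needs, and the resulting formula for \euttGn.

\paragraph{Distinguishing the two guards.}
Sangiorgi and Milner~\cite{SM92} showed that reasoning up to weak bisimilarity
is unsound, and repaired it with the expansion preorder, which $\gtrsim$
represents here. Pous~\cite{Pous07} allows different up-to techniques after
internal and visible steps. Diacritical companions~\cite{BLP19} treat such
distinctions in complete lattices. In our proof the distinction is the order of
the two components of the rank: rewriting with $\cU$ preserves the first, but
may change the second arbitrarily.

\paragraph{Other related work.}
Parrow and Weber~\cite{PW16} describe the companion through the approximants of
a greatest fixed point, and Sch\"afer and Smolka~\cite{SS17} derive
parameterized coinduction from induction over an inductive tower. These works
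also justify coinductive rules by induction, but they construct the companion,
under which \euttGn{} cannot be closed. Nowak and Rusu~\cite{NR26} obtain
inductive proofs about interaction trees by moving to a domain-theoretic
representation without silent steps. We keep the data type and the relation
of~\cite{ZHHZ20} unchanged.

\end{document}
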